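# Regularized Tyler's $M$-estimators that dominate for every scatter matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the parameter $\alpha$ of the regularized Tyler's $M$-estimator can be fixed in advance so that regularization lowers the risk at every scatter matrix. Risk is measured by the affine invariant Stein loss for shape. For all $n>p\ge2$, we prove that one step of the regularized algorithm, started at Tyler's estimator, is uniformly better than Tyler's estimator whenever $0<\alpha\le 2/(n+1)$. Tyler's estimator is therefore inadmissible at every such sample size. The fully iterated estimator is shown to have bounded risk if and only if $\alpha<1/p$. For $\alpha\sim\kappa/n$, we find its worst-case risk and the sharp range of dominance as $n\to\infty$, with $p$ fixed or growing in proportion to $n$. The choice $\alpha=1/(n+1)$ dominates in all these regimes. For extremely ill-conditioned scatter matrices, this choice is worth exactly one additional observation.

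## I. Introduction

Tyler's $M$-estimator [2] is a standard estimator of the shape of a $p$-variate elliptical distribution. It is affine equivariant, and its distribution does not depend on the tails of the data. Its accuracy is poor, however, when the sample size $n$ is not much larger than $p$. Ollila and Tyler [1] regularize it by adding the penalty $\alpha\,\mathrm{Tr}(\Sigma^{-1})$ to its cost function; see also [5], [6]. They derive an oracle value of $\alpha$, which depends on the unknown scatter matrix, and they report an improvement over Tyler's estimator in each simulated model.

Can one value of $\alpha$ give an improvement in *all* models? At first sight it cannot, since shrinkage towards the identity should cause an arbitrarily large relative bias when the true matrix is ill-conditioned. The estimator of [1], however, automatically satisfies $\mathrm{Tr}(\hat\Sigma^{-1})=p$. Its ridge is thus tied to its smallest eigenvalues, and in the ill-conditioned limit the ridge acts like a weighted extra data point.

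In this paper, we use this observation to answer the question affirmatively. For the first iterate of the algorithm in [1], dominance is proved for every $n>p$. For the limit of the algorithm, we determine exactly when the risk is bounded, and we find the sharp asymptotic range of dominance. No condition is placed on the scatter matrix or on the moments of the data.

Earlier risk comparisons for Tyler's estimator are of a different kind. The parameter choices in [1], [7], [9], [10] optimize an approximate or limiting mean squared error at a given scatter matrix, and [11] documents the bias caused by a fixed parameter. Elmerraji, Spall and Díaz [12] show that the spatial sign covariance matrix asymptotically beats Tyler's estimator in Frobenius risk, and [13] studies nonlinear shrinkage of Tyler's estimator. Both assume a bounded condition number and $p$ proportional to $n$.

The closest finite-sample results concern the sample covariance matrix. James and Stein [14] improved it by rescaling its Cholesky factor. Haff [15] improved it by a ridge inversely proportional to the trace of its inverse, and our one-step estimator has Haff's form. Kubokawa and Srivastava [16] extend results of this type to data matrices with a single common radial variable. These proofs use the Wishart distribution or the Stein–Haff identity, which do not apply to Tyler's estimator. We replace them with a comparison inequality, Lemma 2.

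Section II defines the risk and reduces the problem to spherical samples. Section III proves finite-sample dominance. Section IV treats ill-conditioned scatter matrices, and Section V the choice of $\alpha$. The longer proofs are in the Appendix.

*Notations:* The complex and real cases are treated together, with $\nu=1$ and $\nu=2$ respectively. In the real case, "unitary" means orthogonal. We write $\langle A,B\rangle=\mathrm{Tr}(A^HB)$, and $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The determinant is $|A|$, and $\lambda_1\ge\dots\ge\lambda_p$ are the eigenvalues. We put $\gamma=p/n$ and $\mathrm{osc}(d)=\max_i d_i-\min_i d_i$. The positive constants $c,C$ may change from line to line and never depend on $n$, $p$ or $\Sigma$.

## II. Preliminaries

### A. Estimators and risk

Let $z_1,\dots,z_n$ be i.i.d. from a centered elliptical distribution with a density and with scatter matrix $\Sigma$. Throughout, $n>p\ge2$. For $0\le\alpha<1$, let $\hat\Sigma_\alpha$ be the positive definite solution of

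$$
\hat\Sigma=(1-\alpha)\frac pn\sum_{i=1}^n\frac{z_iz_i^H}{z_i^H\hat\Sigma^{-1}z_i}+\alpha I,\qquad \mathrm{Tr}(\hat\Sigma^{-1})=p. \tag{1}
$$

The solution exists and is unique if every $p$ of the observations are linearly independent, and hence almost surely. See [3], [4] for $\alpha=0$, which gives Tyler's estimator, and [1, Theorem 3] for $\alpha>0$. When $\alpha>0$, the trace constraint follows from the first equation. The second parameter $\beta$ of [1] produces no further shapes, so we have set $\beta=1-\alpha$.

The algorithm of [1] iterates the right side of (1). Its first step from $\hat\Sigma_0$ is the *one-step estimator*

$$
\tilde\Sigma_\alpha=(1-\alpha)\hat\Sigma_0+\alpha I .
$$

The loss of an estimate $\hat\Sigma$ is $\ell(\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2})$, where

$$
\ell(S)=p\ln\{\mathrm{Tr}(S)/p\}-\ln|S|.
$$

This is Stein's loss minimized over the scale of the estimate. It is affine invariant, satisfies $0\le\ell(S)\le p\ln\mathrm{cond}(S)$, and tends to infinity with $\mathrm{cond}(S)$.

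The expected losses of $\hat\Sigma_\alpha$ and $\tilde\Sigma_\alpha$ are denoted $R_n(\alpha,\Sigma)$ and $\tilde R_n(\alpha,\Sigma)$. By equivariance, the risk $R_n=R_n(0,\Sigma)$ of Tyler's estimator does not depend on $\Sigma$.

### B. Reduction to spherical samples

The vectors $u_i=\Sigma^{-1/2}z_i/\|\Sigma^{-1/2}z_i\|$ are i.i.d. uniform on the unit sphere. Put

$$
T=\Sigma^{-1}/\mathrm{Tr}(\Sigma^{-1}),
$$

and let $S_\alpha$ be the multiple of $\Sigma^{-1/2}\hat\Sigma_\alpha\Sigma^{-1/2}$ with trace $p$. By (1), it is the unique solution with trace $p$ of

$$
S=(1-\alpha)\gamma\sum_i\frac{u_iu_i^H}{u_i^HS^{-1}u_i}+p\alpha\frac{T}{\mathrm{Tr}(TS^{-1})}. \tag{2}
$$

This is the critical point equation of the scale invariant, geodesically convex function [6], [8]

$$
F(S)=(1-\alpha)\gamma\sum_i\ln(u_i^HS^{-1}u_i)+p\alpha\ln\mathrm{Tr}(TS^{-1})+\ln|S| . \tag{3}
$$

Hence $S_\alpha$ minimizes $F$.

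The risks depend on $\Sigma$ only through the eigenvalues of $T$. We may therefore replace $T$ by $UTU^H$, where $U$ is a Haar unitary matrix independent of the sample. We denote the average over $U$ by $\mathbb E_U$. Conjugation acts irreducibly on the traceless Hermitian matrices, a space of dimension $m=(p-1)(p+\nu)/\nu$. For $A,B$ in this space, the rotated $T$ thus satisfies

$$
\mathbb E_UT=I/p,\qquad \mathbb E_U\,\mathrm{Tr}(TA)\mathrm{Tr}(TB)=\frac{\tau}{m}\langle A,B\rangle,\qquad \tau=\|T-I/p\|^2 . \tag{4}
$$

The following bound, proved in the Appendix, shows in particular that $R_n<\infty$.

**Lemma 1.** *Let $0\le\alpha<1/p$ and $\delta=\min(1-\gamma,1-p\alpha)$. Let $v$ be a leading unit eigenvector of $T$. Let $s$ be the smallest singular value among all matrices formed from $p$ of the vectors $v,u_1,\dots,u_n$. Then*

$$
\ln\mathrm{cond}(S_\alpha)\le (p/\delta)\ln(p^2/s^2),\qquad \mathbb E\ln^2 s\le Cn^2 .
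$$

*Consequently, $\mathbb E\,\ell(S_\alpha)^2\le Cn^6/\delta^2$.*

## III. Inadmissibility of Tyler's $M$-estimator

The Schur complements of a Wishart matrix are too small on average, and diagonal loading corrects this. The next lemma shows that the same defect is at least as large for Tyler's estimator.

**Lemma 2.** *If $V$ is a fixed $p\times k$ matrix with $V^HV=I$, then*

$$
\mathbb E\,\frac{\mathrm{Tr}\{(V^HS_0^{-1}V)^{-1}\}}{\mathrm{Tr}(S_0)}\le\frac{k(n-p+k)}{np}. \tag{5}
$$

*Proof.* Since $S_0$ depends only on directions, we may compute it from a standard Gaussian $p\times n$ matrix $Z$. The matrices $W_0=ZZ^H$ and $Y=W_0^{-1/2}Z$ are independent. Let $M$ be Tyler's estimator computed from the columns of $Y$.

For an independent Haar matrix $U$, the sample $UZ$ has the law of $Z$, and its Tyler's estimator is proportional to $UW_0^{1/2}MW_0^{1/2}U^H$. The matrix $W_0^{1/2}MW_0^{1/2}$ has the same eigenvalues as $W=M^{1/2}W_0M^{1/2}$. Hence, up to scale, $S_0$ has the law of $UWU^H$. Given $M$, the matrix $W$ is Wishart $\mathcal W_p(n,M)$. It therefore suffices to fix $M$ and to prove (5) with $S_0$ replaced by $W$ and $V$ replaced by $V_U=U^HV$.

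Write

$$
\frac1{\mathrm{Tr}(W)}=\frac1\nu\int_0^\infty e^{-t\mathrm{Tr}(W)/\nu}\,dt .
$$

Multiplying the $\mathcal W_p(n,M)$ density by $e^{-t\mathrm{Tr}(W)/\nu}$ gives $f(t)$ times the $\mathcal W_p(n,M_t)$ density, where

$$
M_t=(M^{-1}+tI)^{-1},\qquad f(t)=|I+tM|^{-n/\nu}.
$$

Under $\mathcal W_p(n,M_t)$, the Schur complement $(V_U^HW^{-1}V_U)^{-1}$ is Wishart with $n-p+k$ degrees of freedom and scale matrix $(V_U^HM_t^{-1}V_U)^{-1}$. This is [22, Theorem 3.2.11], whose proof is the same in the complex case. The scale matrix is at most $V_U^HM_tV_U$, whose trace has $U$-average $(k/p)\mathrm{Tr}(M_t)$. The expectation is therefore at most

$$
\frac{k(n-p+k)}{p}\int_0^\infty\frac{\mathrm{Tr}(M_t)}{\nu}f(t)\,dt .
$$

Since $f'(t)=-(n/\nu)\mathrm{Tr}(M_t)f(t)$, the integral equals $1/n$. ∎

**Theorem 1.** *For all $n>p\ge2$, all $\Sigma$ and all $0<\alpha<1$,*

$$
\tilde R_n(\alpha,\Sigma)-R_n\le\frac{p(p-1)}2\,\ln\frac{(1-\alpha/n)^2}{1-\alpha^2}. \tag{6}
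$$

*The right side is negative for $\alpha<2n/(n^2+1)$, and in particular for $\alpha\le2/(n+1)$. Thus Tyler's $M$-estimator is neither admissible nor minimax. The choice $\alpha=1/n$ lowers its risk by at least $p(p-1)/(2n^2)$ at every $\Sigma$.*

*Proof.* Put $S=S_0$ and $b=p\alpha/(1-\alpha)$, and define the trace one matrix

$$
\tilde T=S^{-1/2}TS^{-1/2}/\mathrm{Tr}(TS^{-1}). \tag{7}
$$

The whitened one-step estimator is proportional to $S^{1/2}(I+b\tilde T)S^{1/2}$. Its loss minus $\ell(S)$ equals

$$
p\ln\Big\{1+\frac{b}{\mathrm{Tr}(S)\mathrm{Tr}(TS^{-1})}\Big\}-\ln|I+b\tilde T| .
$$

Here $|I+b\tilde T|\ge1+b$. If $T=\sum_jt_jv_jv_j^H$ is a spectral decomposition, then convexity gives $1/\mathrm{Tr}(TS^{-1})\le\sum_jt_j/(v_j^HS^{-1}v_j)$. By Jensen's inequality and Lemma 2 with $k=1$, the risk difference is at most

$$
\begin{aligned}
h_p(\alpha)&=p\ln\Big\{1+\frac{b(n-p+1)}{np}\Big\}-\ln(1+b)\\
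&=p\ln\Big\{1-\frac{(p-1)\alpha}{n}\Big\}-\ln\{1+(p-1)\alpha\}-(p-1)\ln(1-\alpha).
\end{aligned}
$$

We have $h_p(0)=0$, and

$$
\frac{h_p'(\alpha)}{p(p-1)}=\frac{\alpha}{(1-\alpha)\{1+(p-1)\alpha\}}-\frac1{n-(p-1)\alpha}
$$

is nonincreasing in $p$. Hence $h_p\le\frac12p(p-1)h_2$, which is (6). The remaining statements follow by solving $(1-\alpha/n)^2<1-\alpha^2$ and by substituting $\alpha=1/n$. ∎

Lemma 2 also carries the construction of James and Stein [14] over to Tyler's estimator. The resulting estimator depends on the coordinate system, but its gain is at least of order $p$ when $n$ is proportional to $p$.

**Corollary 1.** *Let $\hat\Sigma_0=LL^H$ be the lower Cholesky factorization and let $d_j=n/(n+p+1-2j)$. The risk of $L\,\mathrm{diag}(d_j)L^H$ is at most $R_n-p(p^2-1)/(6n^2)$ at every $\Sigma$.*

*Proof.* By equivariance under lower triangular matrices, we may take $\Sigma=I$. Let $\pi_j=\|Le_j\|^2/\|L\|^2$. Lemma 2, applied to the last $k$ coordinate vectors, gives

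$$
\sum_{j>p-k}\mathbb E\pi_j\le\sum_{j>p-k}\frac1{pd_j},\qquad k=1,\dots,p .
$$

Since the $d_j$ are positive and increasing, summation by parts gives $\mathbb E\sum_j d_j\pi_j\le1$. The loss changes by $p\ln\sum_jd_j\pi_j-\sum_j\ln d_j$. By Jensen's inequality, the mean change is at most

$$
-\sum_j\ln d_j=\frac12\sum_j\ln\Big\{1-\frac{(p+1-2j)^2}{n^2}\Big\}\le-\frac{p(p^2-1)}{6n^2}. \qquad ∎
$$

## IV. Ill-conditioned scatter matrices

The normalization in (1) is essential. If Tyler's estimator is normalized to have trace $p$ before loading, as in [10], then the loaded matrix has condition number at most $p/\alpha$. The estimator of Chen, Wiesel and Hero [7] has condition number at most $p^2/\alpha$. For every fixed $\alpha>0$, the loss of either estimator therefore tends to infinity with $\mathrm{cond}(\Sigma)$. The estimator $\hat\Sigma_\alpha$ behaves differently.

**Theorem 2.** *Fix $n>p\ge2$ and $0<\alpha<1$.*

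*a) $\sup_\Sigma R_n(\alpha,\Sigma)<\infty$ if and only if $\alpha<1/p$.*

*b) If $\alpha=1/(n+1)$, then $R_n(\alpha,\Sigma)\to R_{n+1}$ as $\lambda_p(\Sigma)/\lambda_{p-1}(\Sigma)\to0$.*

*Proof.* Sufficiency in a) follows from Lemma 1. For the rest, take a sequence with $\lambda_p(\Sigma)/\lambda_{p-1}(\Sigma)\to0$. After a rotation, $T$ has a fixed leading eigenvector $v$, and $T\to vv^H$. Keep $u_1,\dots,u_n$ fixed along the sequence. Every positive definite limit point $S$ of $S_\alpha$ satisfies

$$
S=(1-\alpha)\gamma\sum_i\frac{u_iu_i^H}{u_i^HS^{-1}u_i}+p\alpha\frac{vv^H}{v^HS^{-1}v}. \tag{8}
$$

Evaluate the quadratic forms of both sides at $S^{-1}v$. Since the $u_i$ span the space, this gives $1>p\alpha$. For $\alpha\ge1/p$ there is thus no such limit point, and $\ell(S_\alpha)\to\infty$ almost surely. Fatou's lemma completes a).

If $\alpha=1/(n+1)$, both coefficients in (8) equal $p/(n+1)$. Then (8) is Tyler's equation for the $n+1$ points $v,u_1,\dots,u_n$. By Lemma 1, $S_\alpha$ stays in a compact set of positive definite matrices, and its loss has an integrable bound that does not change along the sequence. By uniqueness, $S_\alpha$ converges to Tyler's estimator of these $n+1$ points, and the expected losses converge as well. By rotation invariance, the limit is unchanged when $v$ is drawn uniformly from the sphere. It therefore equals $R_{n+1}$. ∎

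Equation (8) explains the threshold. The ridge becomes a point mass of weight $\alpha$, and $1/p$ is the breakdown point of Tyler's functional [18]. Part a) is a counterpart of [1, Theorem 2]. There, $\beta<1/p$ ensures existence without conditions on the sample. Here, $\alpha<1/p$ ensures bounded risk without conditions on the population.

## V. Choice of the regularization parameter

We now compare the fully iterated estimator with Tyler's estimator. For $0<\gamma_0<1$, define

$$
\varphi(t)=(1-\gamma_0)\frac{t}{1-t}+\ln(1-t),\qquad 0\le t<1 .
$$

**Theorem 3.** *Let $n\to\infty$, with $p\ge 2$ and $\alpha$ depending on $n$, and suppose that $n\alpha\to\kappa\in(0,\infty)$.*

*a) If $p/n\to0$, then, uniformly over all $\Sigma$,*

$$
n\Big\{\frac{R_n(\alpha,\Sigma)}{R_n}-1\Big\}=\theta\kappa^2-2\kappa\Big\{1+\frac{\nu(1-\theta)}p\Big\}+o(1), \tag{9}
$$

*where $\theta=\{p\,\mathrm{Tr}(T^2)-1\}/(p-1)\in[0,1)$. The supremum over $\Sigma$ thus tends to $\kappa(\kappa-2)$.*

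*b) If $p/n\to\gamma_0\in(0,1)$ and $\kappa\gamma_0<1$, then*

$$
\sup_\Sigma R_n(\alpha,\Sigma)-R_n\to\max\{-\kappa\gamma_0^2,\ \varphi(\kappa\gamma_0)\}. \tag{10}
$$

*The risk difference tends to the first value when $\Sigma=I$, and to the second when $\lambda_1(T)\to1$.*

The proof is given in the Appendix. When $p/n\to0$, the threshold for dominance is $\kappa=2$, in every dimension and for both real and complex data. The same interval $(0,2)$ is familiar from Stein estimation [14] and from the second-order theory of superharmonic priors [17].

In case b), $\varphi'(t)=(t-\gamma_0)/(1-t)^2$. Hence $\varphi$ decreases from $0$ on $(0,\gamma_0)$ and then increases to infinity. The threshold is the unique positive root $\kappa^*$ of $\varphi(\kappa\gamma_0)=0$, and $1<\kappa^*<1/\gamma_0$. For the ratios $n/p=4$ and $n/p=2$ simulated in [1], one finds $\kappa^*\approx1.69$ and $\kappa^*\approx1.43$. If $\kappa\gamma_0>1$, the worst-case risk is eventually infinite by Theorem 2.

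**Corollary 2.** *a) Let $\alpha$ depend only on $n$, with $n\alpha\to\kappa\in(0,\infty)$. The following holds if and only if $\kappa\le1$: for every $\delta>0$ there is an $n_0$ such that*

$$
\sup_\Sigma R_n(\alpha,\Sigma)<R_n\quad\text{whenever } n\ge n_0\text{ and }2\le p\le(1-\delta)n .
$$

*b) If $\alpha=1/(n+1)$ and $p/n\to\gamma_0\in[0,2/3]$, then*

$$
\sup_\Sigma R_n(\alpha,\Sigma)=R_{n+1}+o(R_n-R_{n+1}).
$$

*Proof.* a) Let $\kappa\le1$. A sequence of counterexamples would have a subsequence on which $p/n$ converges. The corresponding limit in Theorem 3 is negative, which is a contradiction. If $\kappa>1$, then $\varphi(\kappa\gamma_0)>0$ for $\gamma_0$ slightly below $1/\kappa$.

b) By Theorem 2b), $R_{n+1}-R_n$ has the asymptotics given by $\theta\to1$ in (9), or by the second value in (10). In (9), this is the worst case. In (10), it is the worst case when $\gamma_0+\ln(1-\gamma_0)\ge-\gamma_0^2$, which holds for $\gamma_0\le2/3$. ∎

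## VI. Conclusions

A small fixed amount of regularization was shown to improve Tyler's $M$-estimator at every scatter matrix. For the one-step estimator this holds for all $n>p$. For the fully iterated estimator, the choice $\alpha=1/(n+1)$ has bounded risk for all $n>p$, and it dominates for large $n$ when $p/n$ is bounded away from one. If $n\ge 3p/2$, its worst-case gain is asymptotically that of one more observation.

We have not proved that the fully iterated estimator dominates at every finite $n>p$. It also remains open whether a data dependent $\alpha$ can keep finite-sample dominance while attaining the much larger gains of the oracle in [1] at well-conditioned matrices.

## Appendix

### Proof of Lemma 1

Let $k_1\le\dots\le k_p$ be the eigenvalues of $S_\alpha^{-1}$. Put $u_0=v$ and $q_i=u_i^HS_\alpha^{-1}u_i$. Give $q_0$ the weight $\omega_0=p\alpha$, and each other $q_i$ the weight $\omega_i=(1-\alpha)\gamma$. The weights sum to $p$, and each is at most $1-\delta$. Order the values as $q_{(1)}\le\dots\le q_{(n+1)}$, with corresponding weights $\omega_{(j)}$.

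For $j\le p$, the vectors with the $j$ smallest values span a $j$-dimensional space. This space contains a unit vector $\xi$ with $\xi^HS_\alpha^{-1}\xi\ge k_j$. The coefficients of $\xi$ in these vectors have $\ell_1$-norm at most $\sqrt p/s$, so $k_j\le pq_{(j)}/s^2$. Thus $q_{(j)}\ge s^2k_{\min(j,p)}/p$ for all $j$.

Since $\mathrm{Tr}(TS_\alpha^{-1})\ge q_0/p$, we obtain

$$
0=F(I)\ge F(S_\alpha)\ge-p\ln\frac{p^2}{s^2}+\sum_{j<p}(1-\omega_{(j)})\ln\frac{k_p}{k_j}.
$$

The last sum is at least $\delta\ln(k_p/k_1)$, which proves the first claim.

The smallest singular value of a $p\times p$ matrix is at least $p^{-1/2}$ times the least distance from a column to the span of the others. Here each such distance is distributed as the modulus of one coordinate of $u_1$, and so it is below $r$ with probability at most $C\sqrt p\,r$. A union bound gives $\Pr(s<t)\le C2^np^2t$. As $s\le1$, it follows that $\mathbb E\ln^2s\le Cn^2$. The last claim follows from $\ell\le p\ln\mathrm{cond}$. ∎

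### Proof of Theorem 3

Let $T$ be randomly rotated as in (4), and let $n$ be large. Constants may depend on $\kappa$ and $\gamma_0$. Call an event *overwhelming* if the probability of its complement is $O(n^{-k})$ for every $k$, uniformly in $\Sigma$. By Lemma 1 and the Cauchy–Schwarz inequality, the complement also contributes $O(n^{-k})$ to both risks, for every $k$. We may therefore work on overwhelming events.

**Standardization.** Write $S=S_0$, $D=S-I$, $a=p\alpha$ and $y_i=S^{-1/2}u_i/\|S^{-1/2}u_i\|$. Let $\tilde T$ be as in (7). Then $\mathrm{Tr}(D)=0$ and $\gamma\sum_iy_iy_i^H=I$. Any positive multiple $M$ of $S^{-1/2}S_\alpha S^{-1/2}$ satisfies

$$
M=\Psi(M):=(1-\alpha)\gamma\sum_i\frac{y_iy_i^H}{y_i^HM^{-1}y_i}+\frac{a\tilde T}{\mathrm{Tr}(\tilde TM^{-1})}. \tag{11}
$$

The difference of the losses is

$$
\Delta=\ell(S_\alpha)-\ell(S)=p\ln\{\mathrm{Tr}(SM)/p\}-\ln|M| . \tag{12}
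$$

Define

$$
\Phi(A)=\gamma\sum_i(y_i^HAy_i)\,y_iy_i^H,\qquad Q_{ik}=\gamma|y_i^Hy_k|^2 .
$$

On Hermitian matrices, $\Phi$ is self-adjoint, positive semidefinite and trace preserving. The matrix $Q$ is symmetric and stochastic. For Hermitian $A$ and $d\in\mathbb R^n$,

$$
\gamma\sum_i(y_i^HAy_i)^2\le\|A\|^2,\qquad \Big\|\gamma\sum_id_iy_iy_i^H\Big\|^2=\gamma\, d^\top Qd\le\gamma\|d\|^2 . \tag{13}
$$

For a nonnegative matrix, define the overlap $\mu(Q)=\min_{i,j}\sum_k\min(Q_{ik},Q_{jk})$. If every row has at least $3n/4$ entries of size at least $c/n$, then $\mu\ge c/2$. For stochastic $Q$, Dobrushin's inequality states that $\mathrm{osc}(Qd)\le\{1-\mu(Q)\}\mathrm{osc}(d)$.

Suppose that $\mu(Q)\ge c$ and $\mathrm{Tr}(A)=0$. The vector $d$ with entries $y_i^HAy_i$ sums to zero, and $\Phi^k(A)=\gamma\sum_i(Q^{k-1}d)_i\,y_iy_i^H$. Hence $\|\Phi^k(A)\|_{\rm op}\le2(1-c)^{k-1}\|A\|_{\rm op}$. On traceless Hermitian matrices, $\mathcal G=(\mathrm{Id}-\Phi)^{-1}$ therefore exists, and

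$$
\langle A,\Phi A\rangle\le(1-c)\|A\|^2,\qquad\|\mathcal GA\|\le C\|A\|,\qquad\|\mathcal GA\|_{\rm op}\le C\|A\|_{\rm op}. \tag{14}
$$

The next lemma is used to verify that $\mu(Q)\ge c$. It is close to the weight estimates of [19] and the expansion arguments of [20], [21]. We prove it in a form that covers both fields and both regimes.

Let $X$ be a $p\times n$ matrix whose columns $x_i$ are nonzero multiples of the $u_i$. With $\Lambda=\mathrm{diag}(e^{d_i})$, define a projector and a stochastic matrix by

$$
P(d)=\Lambda^{1/2}X^H(X\Lambda X^H)^{-1}X\Lambda^{1/2},\qquad Q(d)_{ik}=|P(d)_{ik}|^2/P(d)_{ii}.
$$

**Lemma 3.** *Suppose that $\mu(Q(0))\ge\mu_0>0$, and that $\eta=\mathrm{osc}\big((\ln P(0)_{ii})_i\big)$ is sufficiently small in terms of $\mu_0$. Then $S\propto\sum_ie^{d_i}x_ix_i^H$ for some $d$ with $\mathrm{osc}(d)\le2\eta/\mu_0$. Moreover, $\mu(Q)\ge\mu_0/2$, and corresponding rows of $Q$ and $Q(0)$ differ by at most $C\eta/\mu_0$ in $\ell_1$-norm.*

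*Proof.* We first compare $Q(d)$ with $Q(0)$ when $r=\mathrm{osc}(d)\le1$. For this purpose we may assume that $XX^H=I$ and $0\le d_i\le r$. The $i$th columns of $P(0)$ and $P(d)$ are positive multiples of $X^Hx_i$ and $\Lambda^{1/2}X^H(X\Lambda X^H)^{-1}x_i$. The two operators applied to $x_i$ differ by at most $Cr$ in operator norm, and the first is an isometry. So the normalized columns differ by at most $Cr$. The squared moduli of their entries form the $i$th rows of $Q(0)$ and $Q(d)$, which therefore differ by at most $Cr$ in $\ell_1$-norm.

For small $\eta$, it follows that $\mu(Q(d))\ge\mu_0/2$ on the convex set $\{d:\mathrm{osc}(d)\le2\eta/\mu_0\}$. The map $\Gamma(d)_i=d_i-\ln P(d)_{ii}$ commutes with the addition of constants and has Jacobian $Q(d)$. On this set, taken modulo constants, it is thus a contraction with factor $1-\mu_0/2$. It maps the set into itself because $\mathrm{osc}(\Gamma(0))=\eta$.

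At the fixed point, all $P(d)_{ii}$ are equal, and hence equal to $\gamma$. This is Tyler's equation for $X\Lambda X^H$, and it gives $Q(d)=Q$. ∎

**Part a).** By passing to subsequences, we may assume that $p$ is constant or that $p\to\infty$. Put $\sigma=(p+\nu)/p$.

*Step 1: the sample.* Let $\hat C=\gamma\sum_iu_iu_i^H$ and $\varepsilon=\|\hat C-I\|_{\rm op}$. The sub-Gaussian covariance bound [23, Theorem 5.39], applied in $\mathbb R^{2p}$ in the complex case, gives

$$
\Pr(\varepsilon>C\sqrt\gamma+t)\le2e^{-cn\min(t,t^2)} .
$$

Thus $\mathbb E\varepsilon^4\le C\gamma^2$, and the event $\varepsilon\le\varepsilon_0$ is overwhelming for each fixed $\varepsilon_0>0$.

Let $Q^\circ_{ik}=\gamma|u_i^Hu_k|^2$. There is a $c$ such that $\Pr(Q^\circ_{ik}\ge c/n\mid u_i)\ge0.9$ for $k\ne i$. By Hoeffding's inequality in each row, the event $\mu(Q^\circ)\ge c/2$ is overwhelming.

Apply Lemma 3 with $x_i=u_i$. Since $P(0)_{ik}=\gamma u_i^H\hat C^{-1}u_k$, we have $\eta\le C\varepsilon$, and the rows of $Q(0)$ and $Q^\circ$ differ by at most $C\varepsilon$ in $\ell_1$-norm. On an overwhelming event, we obtain (14) together with

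$$
\|D\|_{\rm op}\le C\varepsilon,\qquad\|Q-Q^\circ\|_{\rm op}\le C\varepsilon .
$$

The last bound uses the symmetry of $Q-Q^\circ$.

*Step 2: the linearization.* Let $\zeta$ be the norm of $\mathcal G-\sigma\,\mathrm{Id}$ on the traceless Hermitian matrices, equipped with the Frobenius norm. It is bounded on our event. We claim that $\zeta\to0$ in probability.

By (4), the matrices $s_i=u_iu_i^H-I/p$ have mean zero and covariance operator $\{(1-1/p)/m\}\mathrm{Id}$. For constant $p$, we have $\|y_i-u_i\|\le C\varepsilon$. The law of large numbers then gives $\Phi\to\{\nu/(p+\nu)\}\mathrm{Id}$ on traceless matrices, which proves the claim.

If $p\to\infty$, then $\sigma\to1$. The nonzero eigenvalues of $\Phi$ on traceless matrices are eigenvalues of $Q$ on vectors with zero sum. It thus suffices to show that $\|Q^\circ-\mathbf 1\mathbf 1^\top/n\|_{\rm op}\to0$ in probability. This matrix has entries $\gamma\langle s_i,s_k\rangle$, and its diagonal is at most $\gamma$. Let $K$ be its off-diagonal part.

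In the expansion of $\mathbb E\,\mathrm{Tr}(K^4)$, each term with four distinct indices equals $\gamma^4m\{(1-1/p)/m\}^4$. There are at most $2n^3$ other nonzero terms, and each is $O(n^{-4})$ by Hölder's inequality. Hence $\mathbb E\,\mathrm{Tr}(K^4)\le p^4/m^3+C/n\to0$, and the claim follows.

*Step 3: the risk of Tyler's estimator.* Expressing $u_i$ through $y_i$ gives

$$
\hat C=S^{1/2}\Big\{\gamma\sum_i\frac{y_iy_i^H}{1+y_i^HDy_i}\Big\}S^{1/2}=I+(\mathrm{Id}-\Phi)D+O(\varepsilon^2)
$$

in operator norm. The remainder is traceless. Applying $\mathcal G$, we get

$$
\|D\|^2=\sigma^2\|\hat C-I\|^2+O\{p\varepsilon^2(\varepsilon+\zeta)\}.
$$

Now $\mathbb E\|\hat C-I\|^2=p(p-1)/n$. On our event, $\varepsilon^2(\varepsilon+\zeta)$ has mean $o(\gamma)$ by the Cauchy–Schwarz inequality. Since $\ell(S)=\frac12\|D\|^2+O(p\varepsilon^3)$, it follows that

$$
R_n\sim\tfrac12\mathbb E\|D\|^2\sim\frac{\sigma^2p(p-1)}{2n}. \tag{15}
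$$

*Step 4: the effect of the penalty.* Normalize $M=I+A$ with $\mathrm{Tr}(A)=0$. Suppose that $\|A\|\le1/2$. For every positive semidefinite $B$ of trace one,

$$
1/\mathrm{Tr}(BM^{-1})=1+\mathrm{Tr}(BA)+O\{\mathrm{Tr}(BA^2)\}.
$$

Insert this in (11). Using $\gamma\sum_iy_i^HA^2y_i=\|A\|^2$ and $\|\alpha\Phi(A)\|_*\le a\|A\|$, we find

$$
(\mathrm{Id}-\Phi)A=a(\tilde T-I/p)+N,\qquad\|N\|_*\le C(a\|A\|+\|A\|^2), \tag{16}
$$

where $N$ is traceless. By (14), $\|A\|\le C_1(a+\|A\|^2)$ for a constant $C_1$. The same bound holds at every smaller value of $\alpha$.

By Lemma 1 and uniqueness, $A$ is continuous in $\alpha$, and it vanishes at $\alpha=0$. Since $a\to0$, the bound excludes the value $\|A\|=2C_1a$. Hence $\|A\|\le 2C_1a$ and $\|N\|_*\le Ca^2$.

Put $G=\mathcal GD$, so that $\|G\|_{\rm op}\le C\varepsilon$. From (16) and $\|\tilde T-T\|\le C\varepsilon$,

$$
\langle D,A\rangle=a\langle G,\tilde T\rangle+O(a^2\varepsilon),\qquad\|A\|^2=a^2\sigma^2\tau+O\{a^2(\varepsilon+\zeta+a)\}.
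$$

Since $\mathrm{Tr}(SM)=p+\langle D,A\rangle$, expanding (12) gives

$$
\Delta=a\langle G,\tilde T\rangle+\tfrac12a^2\sigma^2\tau+O\{a^2(\varepsilon+\zeta+a)\}.
$$

By (7),

$$
\langle G,\tilde T\rangle=\mathrm{Tr}(TS^{-1/2}GS^{-1/2})+\mathrm{Tr}(TG)\mathrm{Tr}(TD)+O(\varepsilon^3).
$$

Our event does not involve $U$, so (4) gives

$$
\mathbb E_U\langle G,\tilde T\rangle=-\Big(\frac1p-\frac\tau m\Big)\langle G,D\rangle+O(\varepsilon^3).
$$

Here $\langle G,D\rangle=\sigma\|D\|^2+O(p\varepsilon^2\zeta)$. Also $\tau=\theta(p-1)/p$, so that $\sigma(1/p-\tau/m)=\{1+\nu(1-\theta)/p\}/p$. Taking expectations and using (15), we obtain

$$
\mathbb E\Delta=R_n\Big[n\alpha^2\theta-2\alpha\Big\{1+\frac{\nu(1-\theta)}p\Big\}\Big]+o(\gamma^2),
$$

uniformly in $\Sigma$. As $R_n/n$ is of exact order $\gamma^2$, this proves (9).

**Part b).**

*Step 1: the sample.* Let $X$ be a standard Gaussian matrix whose columns have the directions $u_i$, and put $W=XX^H/n$. We use two standard facts. The eigenvalues of $W$ lie in a fixed interval $[c,C]$ on an overwhelming event [23], [24]. Hence, by the Marchenko–Pastur law, $\mathrm{Tr}(W^{-1})/p\to1/(1-\gamma_0)$ in probability.

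The projector $P=P(0)$ is uniformly distributed, so $P_{ii}$ is $\mathrm{Beta}(p/\nu,(n-p)/\nu)$. By chi-squared tail bounds, the event

$$
\max_i|P_{ii}-\gamma|\le n^{-1/4},\qquad\max_i\big|\|x_i\|^2/p-1\big|\le n^{-1/4}
$$

is overwhelming.

Given $P_{ii}$, the vector $(P_{ik})_{k\ne i}$ is uniform on a sphere of squared radius $P_{ii}(1-P_{ii})$. Write it as a normalized Gaussian vector. Hoeffding's inequality and a chi-squared bound then show that, on an overwhelming event, every row of $Q(0)$ has at least $3n/4$ entries of size at least $c/n$.

Lemma 3 now gives (14), and also

$$
(1-Cn^{-1/4})W\le S\le(1+Cn^{-1/4})W .
$$

In particular, $\mathrm{cond}(S)\le C$. Since $y_i^HSy_i=1/(u_i^HS^{-1}u_i)$ and $x_i^HW^{-1}x_i=nP_{ii}$, we get

$$
\max_i|y_i^HDy_i|\le Cn^{-1/4}. \tag{17}
$$

For a unit vector $\xi$ independent of $U$, the value $\xi^HT\xi$ is a convex combination of the squared moduli of the coordinates of a uniform unit vector. It is therefore at most $n^{-7/8}$ on an overwhelming event. Applying this to the directions of the vectors $S^{-1/2}y_i$, we may assume that

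$$
\max_iy_i^H\tilde Ty_i\le Cn^{-7/8}. \tag{18}
$$

Finally, by (4), $\mathrm{Tr}(TS^{-1})$ has $U$-mean $\mathrm{Tr}(S^{-1})/p$ and $U$-variance $O(1/p)$. Hence

$$
\mathrm{Tr}(S\tilde T)=1/\mathrm{Tr}(TS^{-1})\to1-\gamma_0 \tag{19}
$$

in probability, uniformly in $\Sigma$. This quantity is bounded on our event.

*Step 2: an approximate solution.* Let $M_0=I+w\tilde T$, where $w>0$ is chosen so that $B=I-M_0^{-1}=w\tilde TM_0^{-1}$ has trace $a$. Since $\mathrm{Tr}(B)\ge w/(1+w)$, such a $w$ exists and satisfies $w\le a/(1-a)\le C$. By (18), $b_i=y_i^HBy_i\le Cn^{-7/8}$. Therefore, by (13),

$$
\|\Psi(M_0)-M_0\|=\Big\|\gamma\sum_i\frac{b_i-\alpha}{1-b_i}\,y_iy_i^H\Big\|\le Cn^{-3/8}.
$$

Let $H$ be traceless and Hermitian with $\|H\|=1$, and put $M_t=M_0^{1/2}e^{-tH}M_0^{1/2}$. Let $f(t)$ be the cost (3) at $M_t$, with $y_i$ and $\tilde T$ in place of $u_i$ and $T$. Then $f$ is convex, and

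$$
f'(0)=\langle H,M_0^{-1/2}\{\Psi(M_0)-M_0\}M_0^{-1/2}\rangle=O(n^{-3/8}).
$$

For $0\le t\le1$, the matrix $J=e^{tH/2}M_0^{-1/2}$ has bounded condition number. The matrix $H'=J^{-1}HJ$ is traceless, with $\|H'\|\ge c$. Discarding the convex penalty term, we have

$$
\begin{aligned}
f''(t)&\ge(1-\alpha)\gamma\sum_i\min_\lambda\frac{\|HJy_i-\lambda Jy_i\|^2}{\|Jy_i\|^2}\ge c\gamma\sum_i\min_\lambda\|H'y_i-\lambda y_i\|^2\\
&=c\Big\{\|H'\|^2-\gamma\sum_i|y_i^HH'y_i|^2\Big\}\ge c .
\end{aligned}
$$

The last step applies (14) to the Hermitian matrices $H_1,H_2$ in $H'=H_1+\mathrm iH_2$. In the real case, it is applied to the symmetric part of $H'$.

Normalize the solution of (11) by $|M|=|M_0|$. Then $M=M_t$ for some $H$ and some $t\ge0$ with $f'(t)=0$. The bounds above give $t\le Cn^{-3/8}$. Consequently,

$$
\|M-M_0\|+\|M^{-1}-M_0^{-1}\|+|\mathrm{Tr}(M-M_0)|\le Cn^{-3/8}. \tag{20}
$$

For the trace, we used $\mathrm{Tr}(M-M_0)=\mathrm{Tr}(e^{-tH}-I)+w\,\mathrm{Tr}\{\tilde T(e^{-tH}-I)\}=O(t)$.

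*Step 3: the loss.* By (11),

$$
M-M_0=\gamma\sum_ir_iy_iy_i^H+(w'-w)\tilde T,
$$

where $r_i=(1-\alpha)/(y_i^HM^{-1}y_i)-1$ and $w'=a/\mathrm{Tr}(\tilde TM^{-1})$. We have

$$
|r_i|\le C\{|b_i-\alpha|+|y_i^H(M^{-1}-M_0^{-1})y_i|\}.
$$

So (13) and (20) give $\gamma\sum_ir_i^2\le Cn^{-3/4}$ and $|w'-w|\le Cn^{-3/8}$. By (17) and the Cauchy–Schwarz inequality,

$$
|\langle D,M-M_0\rangle|\le Cn^{-3/8}\sqrt p\,n^{-1/4}+Cn^{-3/8}\le Cn^{-1/8}.
$$

Together with (20), this gives $\mathrm{Tr}(SM)=p+w\,\mathrm{Tr}(S\tilde T)+O(n^{-1/8})$.

Let $a_1,\dots,a_p$ be the eigenvalues of $B$. Then $\sum_ja_j=a$, $w=\sum_ja_j/(1-a_j)$ and $-\ln|M_0|=\sum_j\ln(1-a_j)$. By (12) and (19),

$$
\mathbb E\Delta=\mathbb E\sum_j\varphi(a_j)+o(1), \tag{21}
$$

uniformly in $\Sigma$.

*Step 4: the worst case.* We have $\varphi(t)/t=\sum_{k\ge1}(1-\gamma_0-1/k)t^{k-1}$. The coefficients of the derivative of this series change sign at most once, from negative to positive. The same is then true of the derivative itself on $(0,1)$. Hence $\varphi(t)/t\le\max\{-\gamma_0,\varphi(a)/a\}$ for $0<t\le a$, and

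$$
\sum_j\varphi(a_j)\le\max\{-\gamma_0a,\ \varphi(a)\}.
$$

If $\Sigma=I$, then $\max_ja_j\le C/p$ on our event, and the sum is $-\gamma_0a+o(1)$. If $\lambda_1(T)\to1$, then $\lambda_1(\tilde T)\to1$ because $\mathrm{cond}(S)\le C$. In that case $a_1=a-o(1)$, and the sum is $\varphi(a)+o(1)$. Since $a\to\kappa\gamma_0$, (21) proves part b). ∎
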